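# Responsibility Measures for Datalog Queries Have No FP/#P-Hard Dichotomy, Assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums of minimal supports (WSMS) score a database fact according to the minimal sets of facts that contain it and satisfy the query. Bienvenu, Figueira and Lafourcade showed that these measures are tractable for unions of conjunctive queries. They conjectured that, under mild conditions on the weights, every other homomorphism-closed query is #P-hard. We show that, assuming the Exponential Time Hypothesis, the conjecture fails already for Datalog. Their dichotomy for regular path queries does extend to context-free languages, but it breaks once the endpoints of the path are existentially quantified. We give an explicit infinite family of such queries of which all but at most one are neither in FP nor #P-hard. For general Datalog programs, the conjecture would even place #P in quasi-polynomial time. Both results come from long gaps in the possible sizes of minimal supports. We prove unconditionally that the widest gaps are exponential for context-free path queries with quantified endpoints, and doubly exponential for Datalog.

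## 1 Introduction

A responsibility measure explains a query answer by giving a score to each fact of the database. The measure obtained from the Shapley value of the query's 0/1 game is #P-hard even for simple conjunctive queries. This led Bienvenu, Figueira and Lafourcade [2] to introduce *weighted sums of minimal supports* (WSMS), whose computation amounts to counting minimal supports.

They proved two results on data complexity. WSMSs are tractable for polynomial-time queries whose minimal supports have bounded size, and in particular for unions of conjunctive queries (UCQs) [2, Theorem 17]. They are #P-hard for every unbounded regular path query with fixed endpoints [2, Theorem 26]. After observing that the hardness proof does not cover quantified endpoints, they proposed the following.

**Conjecture** ([2, Conjecture 27]). *For every reversible tractable weight function, WSMS computation is #P-hard for each homomorphism-closed query that is not equivalent to a UCQ.*

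Arbitrary homomorphism-closed queries are so unconstrained that one may expect artificial counterexamples in the style of Ladner [11]. The real test is Datalog. A Datalog program is a finite object whose proof trees can be pumped, and pumping is precisely what drives the hardness proof for regular path queries. Moreover, on binary schemas the corresponding hardness statement is a theorem for probabilistic query evaluation [1].

We shall see that pumping is not enough. A pumped support is still a support, but a program can arrange that it is no longer *minimal*.

### 1.1 Contributions

Our first result is positive: the dichotomy for path queries with fixed endpoints holds for all context-free languages (Theorem 4).

Our main contribution is a family of explicit context-free languages $\mathcal L_r$, for odd $r\ge3$, such that the queries $\exists x,y\ \mathcal L_r(x,y)$ have arbitrarily large minimal supports, but only of sizes close to the terms of a tower of exponentials. Assuming the Exponential Time Hypothesis (ETH), all but at most one of these queries are *neither in FP nor #P-hard*, simultaneously for all reversible tractable weight functions (Theorem 8).

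We then use branching rules to obtain two unbounded Datalog queries with doubly exponential gaps. If both are #P-hard, then every #P function can be computed in time $2^{O(\log^3 m)}$ on inputs of length $m$ (Theorem 11). Some assumption is needed to refute the conjecture, since it holds trivially if $\#\mathsf P\subseteq\mathsf{FP}$.

Finally, we show that neither construction can be improved by a further exponential (Theorem 12).

## 2 Preliminaries

A *database* is a finite set of facts over a fixed finite schema. All queries are Boolean and monotone. A *support* of $q$ is a database satisfying $q$, and it is *minimal* if no proper subset is a support. A query is *bounded* if its minimal supports have bounded size. Every UCQ is bounded.

Given a *weight function* $w$, the WSMS score of an endogenous fact $\alpha\in D$ is the sum of $w(|M|,|D|)$ over the minimal supports $M\subseteq D$ containing $\alpha$. The score is $0$ if the exogenous facts alone satisfy $q$. We write $\mathsf{SVC}^w_q$ for the problem of computing it.

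The function $w$ is *tractable* if it is computable in polynomial time. It is *reversible* if the total number of minimal supports can be recovered in polynomial time from the scores. The weight $1/|M|$, which defines the MS Shapley value, has both properties, as do the two other concrete weights studied in [2, Lemma 24].

We view a database over binary relations as an edge-labelled directed graph. For a language $\mathcal L$, the query $\mathcal L(c,d)$ asks for a walk from the constant $c$ to the constant $d$ whose label is in $\mathcal L$. The query $\exists x,y\ \mathcal L(x,y)$ allows any endpoints. A word is *legal* for $\mathcal L$ if it has no factor in $\mathcal L$. Thus the latter query holds exactly when some walk has an illegal label.

*Datalog* programs have no constants, negation or inequalities. They define homomorphism-closed queries that can be evaluated in polynomial time. If $\mathcal L$ is context-free and does not contain the empty word $\epsilon$, then $\exists x,y\ \mathcal L(x,y)$ is a Datalog query, with one binary predicate per nonterminal.

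Hardness for #P is under polynomial-time Turing reductions. We shall use three known results:

- Counting simple $s$–$t$ paths in a directed graph is #P-hard [16].
- Counting simple paths of length $k$ in a directed graph is #W[1]-hard with parameter $k$ [8].
- ETH implies $\mathsf{FPT}\ne\mathsf W[1]$ [6], and hence $\mathsf{FPT}\neq\#\mathsf W[1]$.

ETH also directly excludes that every #P function is computable in time $2^{m^{o(1)}}$.

## 3 Gaps in the Sizes of Minimal Supports

We begin by isolating the two properties that our examples will have.

**Definition 1.** Let $n_0<n_1<\cdots$ be a computable sequence of positive integers. A polynomial-time query *follows* this sequence if there is a constant $C$ such that:

- **(Gap)** For every $i$, each minimal support with fewer than $n_{i+1}$ facts has at most $Cn_i^2$ facts.
- **(Paths)** Given $i$ and a directed graph $G$ with vertices $s\ne t$, one can build, in time polynomial in $n_i+|G|$, a database whose minimal supports are in bijection with the simple $s$–$t$ paths of length at most $n_i$. Each of these supports has at least $n_i$ facts.

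By (Paths), such a query is unbounded. The same property rules out tractability.

**Lemma 2.** *If $q$ follows some sequence and $\mathsf{SVC}^w_q\in\mathsf{FP}$ for a reversible $w$, then $\mathsf{FPT}=\#\mathsf W[1]$.*

*Proof.* Given a directed graph $G$ and $k\ge1$, choose the least $i$ with $n_i\ge k+2$. For $j\in\{k-1,k\}$, add to $G$ a fresh path of length $n_i-j-2$ from $s$ to $s'$. Add also edges from $s'$ to all vertices of $G$, and from all vertices of $G$ to a fresh vertex $t$.

The simple $s$–$t$ paths of length at most $n_i$ correspond to the simple paths of $G$ of length at most $j$. By (Paths) and reversibility, we can count them in time polynomial in $n_i+|G|$. Subtracting the two counts gives the number of simple paths of length $k$. As $n_i$ is computable from $k$, this algorithm is fixed-parameter tractable. ∎

In the other direction, (Gap) makes the problem easy on long intervals of input lengths. For $N\ge n_0$, let $\lambda(N)$ be the largest $n_i\le N$. For all the sequences we use, $\lambda$ is computable in polynomial time.

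**Lemma 3.** *Let $q$ follow such a sequence, and let $w$ be tractable. Suppose that a function $f$ reduces to $\mathsf{SVC}^w_q$ in time $N=N(m)\ge n_0$ on inputs of length $m$, where $N$ is a polynomial. Then $f$ is computable in time $N^{O(\lambda(N)^2)}$.*

*Proof.* Every database submitted to the oracle has at most $N$ facts. By (Gap), its minimal supports have at most $C\lambda(N)^2$ facts. We answer the oracle call by enumerating all subsets up to this size. For each one, we test whether it satisfies $q$ and whether it ceases to do so upon removing any one fact. ∎

## 4 Context-Free Path Queries

### 4.1 Fixed Endpoints

As long as the endpoints are constants, the dichotomy of [2] survives the passage from regular to context-free languages.

**Theorem 4.** *Let $w$ be reversible and tractable, and let $q=\mathcal L(c,d)$ with $\mathcal L$ context-free. If $\mathcal L$ is finite, or if $c=d$ and $\epsilon\in\mathcal L$, then $\mathsf{SVC}^w_q\in\mathsf{FP}$. Otherwise it is #P-hard.*

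*Proof.* In the first two cases $q$ is bounded, and [2, Theorem 17] applies.

Otherwise, the pumping lemma gives words with $vy\ne\epsilon$ and $uv^jxy^jz\in\mathcal L$ for all $j\ge0$. Up to reversing words and edges, we may assume $v\neq\epsilon$. Replace $(u,v,x,y,z)$ with $(uv,v^2,vxy,y^2,yz)$. Then $u$ and $x$ are non-empty, $|v|\ge2$, and $z$ is non-empty whenever $y$ is.

Let $G$ be a directed multigraph with $n$ vertices, including $s\neq t$. For an offset $o\geq 0$, build a database $D$ from the following pieces, using fresh internal constants:

- a path labelled $uv^o$ from $c$ to $s$;
- a path labelled $v$ for each edge of $G$;
- a path labelled $xz$ from $t$ to $d$;
- a cycle $Y$ labelled $y$, attached between $x$ and $z$ (with $Y=\emptyset$ if $y=\epsilon$).

Each simple $s$–$t$ path $P$ of $G$ gives a path $\hat P$ from $c$ to $d$ that avoids the facts of $Y$. Every support in $D$ contains some $\hat P$, and every $\hat P\cup Y$ is a support. Whether $\hat P$ itself is a support depends only on the number $o+|P|$. Call this number *good* if it is. Goodness of $j$ can be tested in time polynomial in $j$ by evaluating $q$.

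If $n+1,\dots,2n$ are all good, take $o=n$. The minimal supports are then exactly the $\hat P$, so their number is the number of simple $s$–$t$ paths.

Otherwise, fix some $j\in[n+1,2n]$ that is not good. In particular $Y\ne\emptyset$. A minimal support that meets $Y$ contains all of $Y$, since a walk from $c$ to $d$ that enters the cycle must complete it. The minimal supports meeting $Y$ are therefore exactly the sets $\hat P\cup Y$ for which $o+|P|$ is not good. We count them by subtracting the number of minimal supports in $D\setminus Y$ from that in $D$.

Now replace each edge of $G$ with $e$ parallel edges. This count becomes a polynomial in $e$ of degree less than $n$, which we can interpolate. For $o=j-\ell$, its coefficient of $e^\ell$ is the number of simple $s$–$t$ paths of length $\ell$ in $G$. Summing over $\ell<n$ completes the reduction. ∎

### 4.2 Quantified Endpoints

With quantified endpoints, a short match inside a long walk destroys the minimality of that walk. We exploit this by letting the language describe *errors* in a system of nested counters. A minimal support can then contain a complete counter only if that counter is correct, and correct counters come in very few lengths.

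Fix an integer $r\geq2$, and put $n_0=r$ and $n_{i+1}=2^{n_i}$. The alphabet is $\{[,\ ],\ 0,\ 1,\ a,\ \dashv\}$. A *block* is a word of one of the forms
$$[\,b_1\cdots b_r\,]\qquad\text{or}\qquad[\,b_1B_1\cdots b_nB_n\,]\quad(n\ge1),$$
where the $b_j$ are bits and the $B_j$ are blocks, called its *children*. The *bits of the block* are the displayed $b_j$. Its *width* is their number, and its *value* is $\sum_j b_j2^{j-1}$.

The language $\mathcal L_r$ consists of the following words, where $B,B'$ are blocks and $b$ is a bit:

- **(L1)** $[\,b\,B$, where some bit of $B$ is $1$;
- **(L2)** $B\,]$, where some bit of $B$ is $0$;
- **(L3)** $B\,b\,B'$, unless $B'$ has the same width as $B$ and a value greater by exactly one;
- **(L4)** $B\,a^j\dashv$, where $j$ is at most the width of $B$.

We set $q_r=\exists x,y\ \mathcal L_r(x,y)$.

**Lemma 5.** *$\mathcal L_r$ is context-free.*

*Proof.* A pushdown automaton can parse a child on top of its current stack and leave that stack unchanged. While reading the one or two displayed blocks, it can therefore use the stack as a counter driven by their bits. This handles (L1), (L2) and (L4).

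A word $B\,b\,B'$ satisfies (L3) exactly when the widths differ, or all bits of $B$ are $1$, or some position $j$ of both blocks satisfies
$$b'_j\ne b_j\oplus(b_1\wedge\dots\wedge b_{j-1}).$$
The first two cases are immediate. In the third, the automaton guesses $j$ and pushes one token for each of the first $j-1$ bits of $B$. It stores the right-hand side in its state, and pops the tokens to locate $b'_j$. ∎

A *counter of level $0$* is a block without children. A *counter of level $i+1$* is a block whose children are all the counters of level $i$, in increasing order of value. By induction, the counters of level $i$ have width $n_i$, and there is exactly one for each value below $2^{n_i}$.

**Lemma 6.** *A block is legal if, and only if, it is a counter.*

*Proof.* Brackets match uniquely, so the factors of a block that are themselves blocks are the nodes of its parse tree. A factor of the shape displayed in (L1), (L2) or (L3) thus concerns a first child, a last child or two consecutive children, respectively. It follows that counters are legal.

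Conversely, consider a legal block with children. By induction they are counters. By (L3) they have the same width, hence the same level $i$, and their values are consecutive. By (L1) and (L2), these values run from $0$ to $2^{n_i}-1$. ∎

**Proposition 7.** *The query $q_r$ follows $(n_i)$.*

*Proof.* The counters of level $i$ have a common length $\ell_i$, with $\ell_0=r+2$ and
$$\ell_{i+1}=n_{i+1}(\ell_i+1)+2\le2n_{i+1}\ell_i .$$
Once $2n_i^2\le 2^{n_i}$, the ratio $\ell_i/n_i^2$ stops increasing. Hence $\ell_i=O(n_i^2)$.

**(Gap).** Let $M$ be a minimal support, and take a shortest walk in $M$ with an illegal label $u$. Then $u\in\mathcal L_r$, and by minimality the walk uses every fact of $M$.

The one or two blocks displayed in $u$ are proper factors of $u$. They are therefore legal, and are counters by Lemma 6. Let $B$ be one of highest level, say $i$. Inspecting (L1)–(L4) gives
$$|M|\le|u|\le2\ell_i+1 .$$

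It remains to show that $|M|\ge n_i$ when $i\ge1$. Consider the $n_i$ constants at which the walk is about to read a bit of $B$. Suppose that two of them coincide. Removing the closed walk between them from the walk labelled $B$ leaves a walk labelled by a block. This block has at least one child, its children are counters of level $i-1$, and there are fewer than $n_i$ of them. It is not a counter, so it is illegal. This contradicts the choice of $u$.

The $n_i$ constants are thus distinct, and each has an outgoing fact in $M$.

**(Paths).** Label the edges of $G$ with $a$. Add a fresh path ending in $s$ and labelled by a counter $B$ of level $i$. Add also an edge labelled $\dashv$ from $t$ to a fresh constant.

No walk matches (L1)–(L3), because $B$ is legal. The only suffix of $B$ that is a block is $B$ itself. A walk matching (L4) therefore consists of the whole fresh path, an $s$–$t$ walk of length at most $n_i$, and the final edge. The inclusion-minimal sets of facts containing such a walk correspond exactly to the simple $s$–$t$ paths of length at most $n_i$. ∎

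Different values of $r$ place the difficult input lengths at different scales, which yields our main result.

**Theorem 8.** *Let $r\ne r'$ be odd integers, both at least $3$, and let $w,w'$ be tractable weight functions.*

1. *If $w$ is reversible and $\mathsf{SVC}^w_{q_r}\in\mathsf{FP}$, then $\mathsf{FPT}=\#\mathsf W[1]$.*
2. *Every function that reduces to both $\mathsf{SVC}^w_{q_r}$ and $\mathsf{SVC}^{w'}_{q_{r'}}$ is computable in time $2^{m^{o(1)}}$.*
3. *Every function that reduces to $\mathsf{SVC}^w_{q_r}$ has an algorithm that runs in time $2^{O(\log^3m)}$ for infinitely many input lengths $m$.*

*In particular, under ETH the following holds for all odd $r\geq3$ with at most one exception: for every reversible tractable $w$, the problem $\mathsf{SVC}^w_{q_r}$ is neither in $\mathsf{FP}$ nor #P-hard.*

*Proof.* (1) This follows from Proposition 7 and Lemma 2.

(2) The map $n\mapsto2^n$ is increasing, and neither $r$ nor $r'$ is in its image. The sequences starting at $r$ and $r'$ are therefore disjoint. After discarding finitely many terms they alternate, and merge into a sequence $z_0<z_1<\cdots$ with $z_{j+2}=2^{z_j}$.

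We have $z_{j+3}\ge2z_{j+2}$, so $z_{j+1}-z_j\to\infty$. Exponentiating gives $z_{j+1}/z_j\to\infty$. Exponentiating again gives $\log z_{j+1}/\log z_j\to\infty$.

Let the polynomial $N=N(m)$ bound the running times of both reductions, and suppose that $z_{j+1}\le N<z_{j+2}$. For the sequence containing $z_j$ we have $\lambda(N)=z_j=N^{o(1)}$. We run the reduction to the corresponding query and apply Lemma 3.

(3) Let the increasing polynomial $N$ bound the running time of the reduction. For each large $i$, take the largest $m$ with $N(m)<n_{i+1}$. Then
$$\lambda(N(m))\le n_i\le\log_2N(m+1)=O(\log m),$$
and Lemma 3 applies.

The last statement follows from (1), together with (2) applied to #SAT. ∎

By (3), the possible exception disappears under an almost-everywhere hardness assumption: that no algorithm for #SAT runs in quasi-polynomial time on infinitely many input lengths.

## 5 Datalog Queries

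Branching rules allow a number with $2^n$ bits to be stored in a tree of depth $n$, where an error is still witnessed by $O(n)$ facts. This gains a second exponential.

Fix $r\ge2$, and now put $n_0=r$ and $n_{i+1}=2^{2^{n_i}}$. The schema has binary relations $T_0,T_1,S,A,\mathit{Next}$ and unary relations $V_0,V_1,\mathit{Base},\mathit{First},\mathit{Last},\mathit{Goal}$.

A *branch* with *address* $u_1\cdots u_n\in\{0,1\}^n$ is a walk labelled $T_{u_1}\cdots T_{u_n}$. It is *closed with bit $b$* if its endpoint satisfies $V_b$. We identify addresses of length $n$ with the numbers $0,\dots,2^n-1$. The following notions are defined inductively.

- A constant is *complete* if it satisfies $V_0$ or $V_1$, or if it has both a complete $T_0$-successor and a complete $T_1$-successor.
- A constant $y$ *measures $n$* if $n=r$ and $\mathit{Base}(y)$ holds, or if there is a $\mathit{Next}$-walk $y=x_1,\dots,x_n$ of registers with $\mathit{First}(x_1)$ and $\mathit{Last}(x_n)$.
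- A pair $(x,n)$ is *certified* if a branch of length $n$ from $x$, followed by an $S$-edge, leads to a constant that measures $n$.
- A *register* is a complete constant that belongs to some certified pair.

A certified pair $(x,n)$ is *faulty* if one of the conditions below holds. Here $x'$ denotes a $\mathit{Next}$-successor of $x$, and the branches in (F2)–(F4) are closed and have length $n$.

- **(F1)** Either $x$ or some $x'$ has a branch of length $n+1$, or a closed branch of length less than $n$.
- **(F2)** Two branches from $x$ have the same address and different bits.
- **(F3)** Either $\mathit{First}(x)$ holds and a branch from $x$ has bit $1$, or $\mathit{Last}(x)$ holds and a branch from $x$ has bit $0$.
- **(F4)** Some branches from $x$ and from some $x'$, with bits $b_j$ and $b'_j$ at address $j$, violate one of the rules of incrementation:
  - $b_0\ne b_0'$;
  - for $j\geq1$, we have $b_j\ne b_j'$ if and only if $(b_{j-1},b'_{j-1})=(1,0)$;
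  - $(b_j,b_j')\ne(1,0)$ for $j=2^n-1$.

The query $p_r$ holds if some certified pair $(x,n)$ is faulty or has an $A$-walk of length at most $n$ from $x$ to a constant satisfying $\mathit{Goal}$.

This is a Datalog query. Completeness is given by monadic rules. Every other condition concerns a fixed number of walks, which can be advanced in lockstep with the measuring $\mathit{Next}$-walk and checked by a finite automaton. Each state of the automaton becomes a predicate whose arguments are the initial and current constants of those walks. The case of a $\mathit{Base}$ constant is non-recursive, and the predicate for registers is only used positively.

**Proposition 9.** *The query $p_r$ follows $(n_i)$.*

*Proof.* Put $\ell_0=r+2$ and $\ell_{i+1}=n_{i+1}(3\cdot2^{n_i}+\ell_i+3)$. Since $3\cdot2^n+n^2+3\le2^{2^n}$ for $n\ge3$, we have $\ell_i=O(n_i^2)$.

**(Gap).** Let $M$ be a minimal support. Call a certified pair of $M$ *tame* if it has the form $(x,n_i)$, it is already certified in a subset of at most $\ell_i$ facts, and either $i=0$ or $|M|\ge n_i$.

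**Claim 10.** *If no tame pair is faulty, then every certified pair is tame.*

*Proof of the claim.* We argue by induction on derivations. A pair certified through a $\mathit{Base}$ constant is tame with $i=0$.

Suppose that $(x,n)$ is certified through the registers $x_1,\dots,x_n$. Their certified pairs $(x_j,d_j)$ were derived earlier, so they are tame and not faulty. By (F1), all closed branches from $x_j$ have length $d_j$. By completeness, there is one at every address of that length. Applying (F1) with $x'=x_{j+1}$ gives $d_{j+1}=d_j$. Hence all the $d_j$ equal the same $n_i$.

By (F2), each $x_j$ stores a well-defined number with $2^{n_i}$ bits. By (F3) and (F4), these numbers are $0,1,\dots,n_{i+1}-1$, in this order. Thus $n=n_{i+1}$ and the $x_j$ are distinct, which gives $|M|\ge n_{i+1}$.

Each $x_j$ needs at most $3\cdot2^{n_i}$ facts to be complete, and at most $\ell_i$ facts for its pair to be certified. The branch from $x$, the $S$-edge, the $\mathit{Next}$-walk and its two marks add at most $3n$ facts. The total is at most $\ell_{i+1}$. ◁

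Since $M\models p_r$, the claim yields a tame pair $(x,n_i)$ that is faulty or has the required $A$-walk. Either property is witnessed by $O(n_i)$ further facts. By minimality, $|M|\le\ell_i+O(n_i)$. As $i=0$ or $|M|\ge n_i$, this proves (Gap).

**(Paths).** We define rooted databases $R_i$ by induction. The database $R_0$ is a single $\mathit{Base}$ fact. The database $R_{i+1}$ consists of:

- a $\mathit{Next}$-path $x_1,\dots,x_{n_{i+1}}$ rooted at $x_1$, with its ends marked $\mathit{First}$ and $\mathit{Last}$;
- below each $x_j$, a full binary tree of depth $n_i$ that stores $j-1$;
- an $S$-edge from one leaf of each tree to the root of a fresh copy of $R_i$.

Let $R_i'$ extend $R_i$ with a fresh branch of length $n_i$ from $s$, followed by an $S$-edge to the root. It has at most $\ell_i$ facts. Its certified pairs are $(s,n_i)$ and the roots of the binary trees, each with the depth of its tree. None of them is faulty. By induction, every fact of $R_i'$ is needed to certify $(s,n_i)$.

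Finally, add the edges of $G$ as $A$-facts, together with $\mathit{Goal}(t)$. The minimal supports consist of $R_i'$, the fact $\mathit{Goal}(t)$ and a simple $s$–$t$ path of length at most $n_i$. ∎

**Theorem 11.** *The Datalog queries $p_2$ and $p_4$ are unbounded. If $\mathsf{SVC}^w_{p_2}$ and $\mathsf{SVC}^{w'}_{p_4}$ are both #P-hard for some tractable $w,w'$, then every #P function is computable in time $2^{O(\log^3m)}$.*

*Proof.* Unboundedness follows from Proposition 9. The two sequences consist of the even-indexed and the odd-indexed terms of $z_0=2$, $z_{j+1}=2^{z_j}$. If $z_{j+1}\le N<z_{j+2}$, then one of them has $\lambda(N)=z_j\le\log_2N$. We use the reduction to that query and apply Lemma 3. ∎

## 6 Maximal Width of Gaps

For infinitely many $k$, our examples have no minimal support of size strictly between $k$ and $2^{\Omega(\sqrt k)}$, respectively $2^{2^{\Omega(\sqrt k)}}$. We now show that both gaps are optimal up to a polynomial change in $k$.

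**Theorem 12.** *Let $q$ be an unbounded query and let $k\ge2$. The following hold, with constants depending only on $q$.*

1. *If $q=\exists x,y\ \mathcal L(x,y)$ with $\mathcal L$ context-free, then $q$ has a minimal support $M$ with $k<|M|\le2^{O(k^2)}$.*
2. *If $q$ is a Datalog query, then $q$ has a minimal support $M$ with $k<|M|\le2^{2^{O(k\log k)}}$.*

*Proof.* (1) Call a word of $\mathcal L$ *minimal* if all its proper factors are legal. A simple path labelled by a minimal word is a minimal support. Conversely, every minimal support is covered by a walk whose label is minimal. Since $q$ is unbounded, there are arbitrarily long minimal words.

Define a database $R$ whose constants are the legal words of length at most $k$. From $u$, there is an edge labelled $b$ to the suffix of $ub$ of length $\min(k,|u|+1)$, provided that this suffix is legal. Then $|R|=2^{O(k)}$.

The label of a walk of length at most $k$ is a suffix of the last constant on that walk, and is therefore legal. On the other hand, every minimal word longer than $k$ labels a walk starting at $\epsilon$. Hence $R$ contains a minimal support $M$.

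If $|M|>k$, we are done. Otherwise $M$ has at most $2k$ constants. The usual product of $M$ with a grammar for $\mathcal L$ in Chomsky normal form has $O(k^2)$ nonterminals. So $M$ has a walk of length $2^{O(k^2)}$ whose label is in $\mathcal L$. This label contains a minimal word, which must be longer than $k$ because it labels a walk in $R$. A simple path labelled by that word is the required support.

(2) Take a minimal support with more than $k$ facts, and unravel a proof tree for it. This gives a support $E$ that maps homomorphically to it and has treewidth bounded by a constant $t$ depending on the program. No support with at most $k$ facts maps to $E$, as its image would contradict minimality.

It now suffices to find a homomorphic image $T$ of $E$, of size $2^{2^{O(k\log k)}}$, such that every set of at most $k$ facts of $T$ maps to $E$. Indeed, $T$ then satisfies $q$, and all its minimal supports have more than $k$ facts. We adapt the proof of restricted dualities in [12].

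Let $h$ be $k$ times the maximal arity. By [13], a graph of treewidth at most $t$ has a colouring with $\binom{h+t}{t}$ colours in which any $h$ colours induce a subgraph of treedepth at most $h$. Colour the constants of $E$ in this way. For each set $I$ of at most $h$ colours, the induced database $E_I$ then has a rooted forest of height at most $h$ on its constants, such that every fact lies on a path from a root.

Let $v_1,\dots,v_j=v$ be the path from a root to $v$. The *$I$-type* of $v$ records $j$ and all the conjunctive queries with at most $k$ atoms, and free variables among $x_1,\dots,x_j$, that $(v_1,\dots,v_j)$ satisfies in $E_I$. There are $2^{2^{O(k\log k)}}$ types. The type of a constant determines the type of its parent, so the types form a forest. Let $U_I$ be the image of $E_I$ under the map sending each constant to its type.

We claim that every $F\subseteq U_I$ with at most $k$ facts maps to $E_I$. For a type $\tau$ at depth $j$, let $F_\tau$ consist of the facts of $F$ whose deepest constant is $\tau$ or a descendant of $\tau$. We view $F_\tau$ as a conjunctive query, with the path from the root to $\tau$ as its free variables $x_1,\dots,x_j$. We show from the leaves upwards that $\tau$ records $F_\tau$.

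- A fact whose deepest constant is $\tau$ comes from a fact of $E_I$ whose deepest constant has type $\tau$. So $\tau$ records it.
- Each child $\sigma$ of $\tau$ records $F_\sigma$ by induction. So $\tau$ records $\exists x_{j+1}F_\sigma$.

These queries share only free variables, so $\tau$ records their conjunction $F_\tau$. Applying this at the roots proves the claim.

Finally, obtain $T$ from $E$ by identifying the constants that have the same colour and the same $I$-type for every $I$ containing that colour. There are $2^{O(k\log k)}$ sets $I$, so $T$ has the required size. Any set of at most $k$ facts of $T$ uses a set $I$ of at most $h$ colours. It maps to $U_I$ by taking $I$-types, and from there to $E$ by the claim. ∎

## 7 Related Work

*Responsibility measures.* The closest results are those of [2]. They were carried over to ontology-mediated queries in [3], which proves #P-hardness for queries encoding reachability and states an analogous conjecture. Thapa and Staab [15] study the minimal supports of Datalog queries in connection with causality, and contrast UCQs with transitive closure.

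WSMSs behave differently here from two neighbouring problems. On binary schemas, probabilistic evaluation is #P-hard for every unbounded homomorphism-closed query [1], and so for all our queries $q_r$. The resulting dichotomy transfers to the Shapley value of the 0/1 game for connected queries [4].

*Intermediate problems.* The idea of confining hardness to widely separated input lengths goes back to Ladner [11]. Chen, Thurley and Weyer [7] used diagonalisation of this kind for subgraph problems, where the class of patterns can be chosen freely. Here the patterns must be exactly the minimal models of a finite positive program. This includes models in which the intended paths have been folded onto themselves.

*Counters.* Nested counters are due to Stockmeyer [14], and recognising incorrect computations with a context-free grammar to Hartmanis [10]. Error-detecting rules and addressed counters are standard in lower bounds for Datalog boundedness and containment [5, 9]. We use these devices to control the sizes of all the minimal supports of one fixed query.

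## 8 Discussion

The dichotomy of [2] extends from regular to context-free path queries when the endpoints are fixed. Under ETH, it does not extend to context-free path queries with quantified endpoints, and hence not to Datalog. Unboundedness alone is therefore not the right criterion for #P-hardness: the distribution of the sizes of minimal supports also matters.

We do not know whether $\#\mathsf P\not\subseteq\mathsf{FP}$ suffices to refute the conjecture for Datalog. Theorem 12 shows that the arbitrarily long gaps used in delayed diagonalisation are not available. Two further questions remain open. First, our programs use non-linear recursion, so the conjecture may still hold for linear Datalog. Second, one may try to repair it: is a Datalog query #P-hard whenever, for every large $k$, it has a minimal support of size between $k$ and $k^{O(1)}$?
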